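# About the exact boundary of replica symmetry in neural networks with Gaussian couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albanese, Alessandrelli, Annibale and Barra proposed to detect replica symmetry breaking from the sign of a derivative $K$ of the one-step free energy, taken in the Parisi parameter $\theta$ at $\theta=1$. We prove that this test is necessary and sufficient for all mean-field networks with Gaussian couplings of finite order, finitely many layers and bounded vector-valued neurons. No convexity or high-temperature assumption is made. At fixed empirical law of the neurons, a replica-symmetric solution gives the true free energy if and only if $K\le0$ at every solution of the $\theta=1$ self-consistency equation. Such a solution can therefore cease to be exact in only two ways: on the de Almeida–Thouless line, or where $K$ vanishes at a non-trivial solution. We also obtain the corresponding criterion for the unconstrained network with Mattis interactions.

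## 1. Introduction

Most phase diagrams of neural networks are computed within the replica-symmetric (RS) ansatz, so one needs to know where that ansatz is correct. The usual check is the stability condition of de Almeida and Thouless (AT) [2]. It is exact for the Sherrington–Kirkpatrick model [3, 4], but it is local and misses discontinuous transitions [5, 6].

Albanese, Alessandrelli, Annibale and Barra [1] proposed a different check, inspired by Toninelli's use [3] of Guerra's bound [7]. They add to the overlap distribution a second peak of vanishing weight $1-\theta$. Its position is fixed by the equations of one-step replica symmetry breaking (1RSB). They then inspect the sign of the first-order change $K$ of the free energy, and they argue that this applies broadly to disordered systems. To be a criterion, the check needs two facts. A positive $K$ must rule out the RS solution. More importantly, if $K$ is never positive, then no other form of symmetry breaking, however deep, may intervene.

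For one species of scalar spins both facts are known, by work of Talagrand [8] and Panchenko [9]. For Ising spins they also follow from the convexity of the Parisi functional in the overlap distribution [10, 11]. For layered networks, or for Potts and vector neurons, the overlap is a matrix. Admissible overlap distributions live on totally ordered sets of matrices, so they do not form a convex set, and the covariance of the energy is typically non-convex too.

The limit free energy of such models was recently identified through infinite-dimensional problems [12, 13, 14, 15]; see [16] for the Hopfield model. Replica symmetry is known at high temperature [17]. For solutions with zero overlap, sharp thresholds have been related to the detection of a planted signal [18]. To our knowledge, no necessary and sufficient condition was available in general.

In this work we prove that the check of [1] is such a condition, for every network with Gaussian couplings of finite order and bounded neurons. We work at fixed empirical law of the neurons. This fixes the Mattis magnetizations, so the result covers retrieval solutions whether or not they dominate the Gibbs measure. We then deduce that there are only two mechanisms by which an RS solution can stop being exact.

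The main step is sufficiency. We construct the centre of the RS state by Gaussian conditioning. The interaction that remains around this centre defines a Bayesian inference problem, whose free energy turns out to be $\max K$. The conditioning follows Bolthausen [19], in a martingale form close to [20] and with the recentred covariances of Subag [21]. The conditional second-moment argument used in [19, 22] stops short of the transition. We replace it by the exact formula of Chen, Mourrat and Xia [23]. The link between $\theta=1$ and inference goes back to Mézard and Montanari [24].

For necessity we use a Gaussian comparison inequality, which is only a tool here. It rests on an instance of the matrix-valued Brascamp–Lieb inequality [25]. Related concavity statements appear in [12, 13, 26], and the use of a fixed magnetization to restore concavity is from [13].

Section 2 gives the model and the results, and Sections 3–6 give the proofs. Appendix A treats an example, Appendix B the limit $\theta\to0$, and Appendix C the comparison inequality.

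## 2. Networks with Gaussian couplings

Each site $i\le N$ has a label $a_i$ in a finite set, and label $a$ has limiting frequency $\pi_a>0$. A label can record the layer of a site and its entries in finitely many binary patterns. The neuron $\sigma_i$ lies in the closed unit ball $\mathbb B\subset\mathbb R^k$ and has an arbitrary prior $\mu_{a_i}$. We write $\mu^N=\otimes_i\mu_{a_i}$.

Configurations are $k\times N$ matrices, with overlap $R(\sigma,\tau)=\sigma\tau^{\mathsf T}/N$. A dot is the entrywise scalar product, $|\cdot|$ is its norm, and $\preceq$ is the positive semidefinite order.

The Boltzmann factor is $e^{H}$, with the temperature absorbed in $H$. Here $H$ is a centred Gaussian polynomial on $\mathbb R^{k\times N}$ with
$$\mathbb E H(\sigma)H(\tau)=N\xi(R(\sigma,\tau)),\qquad \xi(R)=\sum_{p=1}^P C_p\cdot R^{\otimes p},\qquad C_p\succeq0. \tag{2.1}$$
We call such a $\xi$ a *covariance function*. Equivalently, $H$ is a finite sum of terms $N^{-(p-1)/2}\sum g_{i_1\dots i_p}\varphi(\sigma_{i_1},\dots,\sigma_{i_p})$, with $\varphi$ multilinear and independent standard Gaussian couplings. For example, two layers placed on the two axes of $\mathbb R^2$, with $\xi(R)=\beta^2R_{11}R_{22}$, form a restricted Boltzmann machine. Deep machines, Potts and vector neurons, and $P$-node interactions are all included.

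We use three standard facts.

* At $A\succeq0$, all derivatives of $\xi$ in positive semidefinite directions are non-negative. Moreover
$$\xi_A(B):=\xi(A+B)-\xi(A)-\nabla\xi(A)\cdot B \tag{2.2}$$
is a covariance function with no linear term. Both claims follow by expanding $(A+B)^{\otimes p}$.
* The usual bound on the norm of a Gaussian tensor gives
$$\mathbb E\sup_{|x|\le L\sqrt N}|\nabla H(x)|^2\le CN, \tag{2.3}$$
where $C$ depends only on $L,k,P$ and a bound on the $C_p$.
* Log-partition functions concentrate on the scale $\sqrt N$. By Gaussian interpolation, their means change by at most $N\sup|\xi-\xi'|$ when $\xi$ is replaced by $\xi'$.

Let $\nu=(\nu_a)$ be a family of laws on $\mathbb B$. Let $\mathcal S_N(\nu,\varepsilon)$ be the set of configurations whose empirical law on each label $a$ is within Wasserstein-2 distance $\varepsilon$ of $\nu_a$. The quenched pressure, which is $-\beta$ times the free energy, is
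$$\mathcal A_N(\nu,\varepsilon)=\frac1N\,\mathbb E\log\int_{\mathcal S_N(\nu,\varepsilon)}e^{H}\,d\mu^N .$$
Set $\mathcal A^+(\nu)=\lim_{\varepsilon\to0}\limsup_N\mathcal A_N(\nu,\varepsilon)$, and define $\mathcal A^-(\nu)$ with $\liminf$. We assume that the relative entropy $\mathrm{KL}(\nu\|\mu)=\sum_a\pi_a\mathrm{KL}(\nu_a\|\mu_a)$ is finite; otherwise $\mathcal A^+(\nu)=-\infty$ by Sanov's theorem. Single-site averages include an average over $a\sim\pi$, unless the label is displayed.

**RS solutions.** Given $Q\succeq0$ and continuous functions $\lambda_a$ on $\mathbb B$, put $r=\nabla\xi(Q)$, let $w\sim\mathcal N(0,r)$, and define the probability measure
$$\omega_{a,w}(d\sigma)\propto e^{w\cdot\sigma+\lambda_a(\sigma)}\nu_a(d\sigma).$$
We denote it by $\omega$, its mean by $m(w)$ and its covariance by $\chi$. The pair $(\lambda,Q)$ is an *RS solution* at $\nu$ if
$$Q=\mathbb E\,mm^{\mathsf T},\qquad \mathbb E\,\frac{e^{w\cdot\sigma+\lambda_a(\sigma)}}{\int e^{w\cdot\tau+\lambda_a(\tau)}\nu_a(d\tau)}=1\quad\text{for all }a\text{ and }\sigma\in\mathbb B. \tag{2.4}$$
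The second equation says that the Lagrange multiplier $\lambda$ enforces $\mathbb E\,\omega_{a,w}=\nu_a$. Solutions always exist (Section 6). With the self-overlap $D=\nu(\sigma\sigma^{\mathsf T})=Q+\mathbb E\chi$, the RS pressure is
$$\mathcal A_{RS}=\mathbb E\log\int e^{w\cdot\sigma+\lambda}\,d\nu-\nu(\lambda)-\mathrm{KL}(\nu\|\mu)+\tfrac12\xi_Q(D-Q). \tag{2.5}$$
We call the solution *exact* if $\mathcal A^-(\nu)=\mathcal A^+(\nu)=\mathcal A_{RS}$.

**The limit $\theta\to1$.** For $s\succeq0$, let $y\sim\mathcal N(0,s)$ be independent of $w$, and put
$$Z=\int e^{y\cdot\sigma-\frac12\sigma\cdot s\sigma}\,d\omega,\qquad M=\frac1Z\int\sigma\,e^{y\cdot\sigma-\frac12\sigma\cdot s\sigma}\,d\omega .$$
The self-consistency equation at $\theta=1$, for a matrix $Q_1\succeq Q$, is
$$Q_1=\mathbb E[Z\,MM^{\mathsf T}],\qquad s=\nabla\xi(Q_1)-\nabla\xi(Q). \tag{2.6}$$
At a solution we define
$$K(Q_1)=\mathbb E[Z\log Z]-\tfrac12s\cdot Q_1+\tfrac12\xi_Q(Q_1-Q). \tag{2.7}$$
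The *trivial* solution $Q_1=Q$ has $K=0$. For Ising neurons and $\xi(q)=\alpha\beta'^2q^P/2$, these are the equation for $\tilde q_1$ and the function $K$ of [1, Section 3].

**Theorem 1.** *Let $\xi$ be any covariance function, and let $(\lambda,Q)$ be an RS solution at a law $\nu$ on $\mathbb B$ with $\mathrm{KL}(\nu\|\mu)<\infty$.*

*(a) If $K(Q_1)\le0$ for every solution of (2.6), then the RS solution is exact.*

*(b) If $K(Q_1)>0$ for some solution of (2.6), then $\mathcal A^+(\nu)<\mathcal A_{RS}$.*

To compare with the other tests, let $\Lambda$ be the spectral radius of the replicon operator
$$\mathcal L(B)=\mathbb E\big[\chi\,\nabla^2\xi(Q)[B]\,\chi\big]$$
on symmetric matrices. The AT line is $\Lambda=1$.

For $0\preceq A\preceq Q$, split $w=w'+w''$ into independent Gaussians with $w'\sim\mathcal N(0,\nabla\xi(A))$. Put $u=\mathbb E[m(w)\mid a,w']$ and $\Gamma(A)=\mathbb E\,uu^{\mathsf T}$. The self-consistency equation at $\theta=0$ [1, Appendix B] is $Q_0=\Gamma(Q_0)$.

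We say that RS solutions converge if, for fixed $k$, $P$ and $\pi$, the $C_p$ and $Q$ converge, $\nu$ converges weakly and $\lambda$ converges uniformly. We say that the overlap *concentrates* if
$$\lim_{\varepsilon\to0}\limsup_N\mathbb E\big\langle|R(\sigma^1,\sigma^2)-Q|^2\big\rangle=0,$$
where $\sigma^1,\sigma^2$ are replicas from the Gibbs measure on $\mathcal S_N(\nu,\varepsilon)$.

**Theorem 2.** *In the setting of Theorem 1 the following hold.*

*(a) An exact solution has $\Lambda\le1$. If $\Lambda<1$, then $Q_0=Q$ is the only solution of the $\theta=0$ equation with $0\preceq Q_0\preceq Q$.*

*(b) A limit of exact solutions is exact. If it is also a limit of non-exact solutions, then $\Lambda=1$, or $K(Q_1)=0$ at a non-trivial solution of (2.6).*

*(c) If the overlap concentrates, the solution is exact. Conversely, the overlap concentrates if $\Lambda<1$, $K<0$ at all non-trivial solutions of (2.6), and $C_1\succeq cQ$ for some $c>0$.*

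The last condition holds if $Q=0$, or if the neurons have non-degenerate Gaussian biases.

Finally, we release the constraint. Let $\mathcal U$ be a weakly continuous function of the empirical laws $L_\sigma$, for instance a polynomial in the Mattis magnetizations. Set
$$\mathcal A_N^{\rm tot}=\frac1N\mathbb E\log\int e^{H(\sigma)+N\mathcal U(L_\sigma)}d\mu^N,\qquad \mathcal A^{\rm tot}_{RS}=\sup_\nu\Big[\mathcal U(\nu)+\min_{(\lambda,Q)}\mathcal A_{RS}\Big],$$
where the minimum is over the RS solutions at $\nu$.

**Corollary 3.** *One has $\limsup_N\mathcal A_N^{\rm tot}\le\mathcal A_{RS}^{\rm tot}$. Moreover, $\mathcal A_N^{\rm tot}\to\mathcal A_{RS}^{\rm tot}$ if and only if some RS solution with $\mathcal U(\nu)+\mathcal A_{RS}=\mathcal A_{RS}^{\rm tot}$ has $K\le0$ at all solutions of (2.6).*

## 3. The function $K$

In this section we rewrite $K$ in the language of inference. Let $\rho$ be a random centred law on $2\mathbb B$. Draw $x\sim\rho$, observe $\sqrt s\,x+z$ with $z$ standard Gaussian, and let $\hat x$ be the posterior mean. Define
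$$\psi_\rho(s)=\tfrac12s\cdot\mathbb E\,\mathrm{Cov}(\rho)-I(x;\sqrt s\,x+z\mid\rho),$$
where $I$ is mutual information. This is the mean relative entropy of the observation with respect to pure noise.

The function $\psi=\psi_\rho$ is convex and $C^1$ on $s\succeq0$, with $2\nabla\psi=\mathbb E\,\hat x\hat x^{\mathsf T}$; see [23, (2.2) and Lemmas 2.1, 2.3] with $N=1$. By dominated convergence, $\psi$ and $\nabla\psi$ are jointly continuous in $s$ and the law of $\rho$. Expanding the posterior mean gives, uniformly in $\rho$,
$$2\nabla\psi(s)=\mathbb E[\mathrm{Cov}(\rho)\,s\,\mathrm{Cov}(\rho)]+O(|s|^{3/2})\qquad(s\to0). \tag{3.1}$$

For a covariance function $\zeta$ with no linear term, set
$$\kappa(\zeta,\rho)=\max\Big\{\psi(s)-\tfrac12s\cdot B+\tfrac12\zeta(B)\ :\ B=2\nabla\psi(s),\ s=\nabla\zeta(B)\Big\}. \tag{3.2}$$
The constraint set is compact and contains $(0,0)$, so $\kappa\ge0$.

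Let $\bar\omega$ be $\omega$ translated to have mean zero. Translation does not change mutual information, so
$$\psi_{\bar\omega}(s)=\mathbb E[Z\log Z]-\tfrac12s\cdot Q,\qquad 2\nabla\psi_{\bar\omega}(s)=\mathbb E[ZMM^{\mathsf T}]-Q.$$
Putting $B=Q_1-Q$, we find
$$\kappa:=\kappa(\xi_Q,\bar\omega)=\max\{K(Q_1):Q_1\text{ solves (2.6)}\}.$$
Thus Theorem 1 concerns the alternative $\kappa=0$ or $\kappa>0$.

**Lemma 4.** *Let $J(B)=\inf_{s\succeq0}[\psi(s)-\frac12s\cdot B]$. Then*
$$\kappa(\zeta,\rho)=\max_{B\succeq0}\big[J(B)+\tfrac12\zeta(B)\big]=\sup_{s\succeq0}\big[\psi(s)-s\cdot\nabla\psi(s)+\tfrac12\zeta(2\nabla\psi(s))\big]. \tag{3.3}$$
*Moreover, $\kappa(\zeta,\rho)$ is continuous in the coefficients of $\zeta$ and the law of $\rho$.*

*Proof.* Convexity gives $J(2\nabla\psi(s))=\psi(s)-s\cdot\nabla\psi(s)$. Hence the first quantity in (3.3) is at most the third, and the third is at most the second.

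The function $J$ is concave and upper semicontinuous, and it equals $-\infty$ unless $B\preceq\mathbb E\,\mathrm{Cov}(\rho)$. So $J+\zeta/2$ has a maximizer $B$ of largest trace. Put $s=\nabla\zeta(B)$ and $B'=2\nabla\psi(s)$. Maximality along the segment from $B$ to $B'$, together with concavity of $J$, gives
$$J(B')\le J(B)-\tfrac12s\cdot(B'-B).$$
Since $J(B')=\psi(s)-\frac12s\cdot B'$, this says that $s$ attains the infimum defining $J(B)$. The optimality conditions on the cone are $B'\succeq B$ and $s\cdot(B'-B)=0$. They give $J(B')=J(B)$ and $\zeta(B')\ge\zeta(B)$. So $B'$ is also a maximizer, and $B'=B$ by the choice of trace. Therefore $(s,B)$ is admissible in (3.2), which proves (3.3).

Limits of admissible pairs are admissible, so (3.2) is upper semicontinuous. The last expression in (3.3) is lower semicontinuous. ∎

**Lemma 5.** *(i) If $\kappa=0$, then $\Lambda\le1$. (ii) A limit of RS solutions with $\kappa>0$ has $\Lambda\ge1$, or has a non-trivial solution of (2.6) with $K\ge0$.*

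*Proof.* (i) Suppose $\Lambda>1$. The operator $\mathcal L$ preserves the positive semidefinite cone, so the Perron–Frobenius theorem gives $0\ne B\succeq0$ with $\mathcal LB=\Lambda B$. Let $S=\nabla^2\xi(Q)[B]\succeq0$. Then $\Lambda\,S\cdot B=\mathbb E|S^{1/2}\chi S^{1/2}|^2$. This is positive, since otherwise $\chi S=0$ almost surely and $\mathcal LB=0$. By (3.1), the last bracket of (3.3) at $s=\epsilon S$ equals
$$\tfrac14\epsilon^2\Lambda(\Lambda-1)\,S\cdot B+o(\epsilon^2).$$
Hence $\kappa>0$.

(ii) Take maximizers $B_n\ne0$ in (3.2), and pass to a convergent subsequence. A non-zero limit gives a non-trivial solution with $K\ge0$. If $B_n\to0$, then (3.1) gives $B_n=\mathcal L_nB_n+O(|B_n|^{3/2})$. Any limit point of $B_n/|B_n|$ is then fixed by $\mathcal L$. ∎

## 4. Expanding around $\theta=1$

In this section we prove that $\mathcal A^+(\nu)\le\mathcal A_{RS}$, with strict inequality when $\kappa>0$.

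Consider Gaussian processes $G(\sigma)=g\cdot u(\sigma)$, where $g$ is a finite-dimensional standard Gaussian vector and $u$ is bounded. For a law $\eta$ on configurations, define
$$\Psi_\eta(G)=\sup\{\mathbb E\,G(\sigma)-I(\sigma;g)\},$$
where the supremum is over couplings of $g$ with $\sigma\sim\eta$. For any finite measure $\mu'$, the Gibbs variational principle gives
$$\Psi_\eta(G)-\mathrm{KL}(\eta\|\mu')\le\mathbb E\log\int e^G\,d\mu'. \tag{4.1}$$
Equality holds when $\eta$ is the disorder-averaged Gibbs measure.

We also use a *gluing* argument. Given couplings $(g,\sigma)$ and $(\sigma,\tau)$, take $\tau$ conditionally independent of $g$ given $\sigma$. Then $I(\tau;g)\le I(\sigma;g)$. So replacing $G(\sigma)$ by $G'(\tau)$ lowers $\mathbb EG-I$ by at most $\mathbb E|G(\sigma)-G'(\tau)|$.

**Proposition 6.** *Let $\langle\cdot\rangle$ be the Gibbs measure proportional to $e^Gd\mu'$, and let $\eta=\mathbb E\langle\cdot\rangle$. Let $G'$ be a second process, and let $\Delta$ be the covariance of $G'$ minus that of $G$. Then*
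$$\Psi_\eta(G')\le\Psi_\eta(G)+\tfrac12\mathbb E\langle\Delta(\sigma^1,\sigma^1)-\Delta(\sigma^1,\sigma^2)\rangle.$$

The proof is in Appendix C. The next lemma links $\Psi$ to the pressure. We write $\nu^N=\otimes_i\nu_{a_i}$.

**Lemma 7.** *(i) Let $\eta$ be a law on $\mathcal S_N(\nu,\varepsilon)$ that is invariant under label-preserving permutations. Then $|\Psi_\eta(H)-\Psi_{\nu^N}(H)|\le N(C\varepsilon+o(1))$.*

*(ii) As $N\to\infty$ and then $\varepsilon\to0$,*
$$\mathcal A_N(\nu,\varepsilon)=N^{-1}\Psi_{\nu^N}(H)-\mathrm{KL}(\nu\|\mu)+o(1).$$

*Proof.* (i) Draw $\sigma\sim\eta$ and $\tau\sim\nu^N$, and match their sites optimally within each label. Then apply one uniform label-preserving permutation to both. This couples $\eta$ and $\nu^N$ with $\mathbb E|\sigma-\tau|^2\le N(\varepsilon+o(1))^2$. Conclude by gluing and (2.3).

(ii) For the upper bound, use (i) and equality in (4.1) for the averaged Gibbs measure $\eta$ on $\mathcal S_N$. We have $\mathrm{KL}(\eta\|\mu^N)\ge-\log\mu^N(\mathcal S_N)$. By Sanov's theorem and lower semicontinuity of the entropy, this is at least $N(\mathrm{KL}(\nu\|\mu)-o(1))$.

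For the lower bound, use (i) and (4.1) with $\eta=\nu^N(\cdot\mid\mathcal S_N)$. By the law of large numbers in $L^1$, its relative entropy is $N\,\mathrm{KL}(\nu\|\mu)+o(N)$. ∎

**The RS bound.** Apply Proposition 6 with $G'=H$, $G=\sum_iw_i\cdot\sigma_i$ and $\mu'=\otimes_i(e^{\lambda_{a_i}}\nu_{a_i})$. By (2.4), $\eta=\nu^N$. Here $\Delta=N(\xi(R)-r\cdot R)$. The sites are independent, so the self-overlap tends to $D$ and the two-replica overlap tends to $Q$. Equality in (4.1) and Lemma 7 give
$$\mathcal A^+(\nu)\le\mathcal A_{RS}. \tag{4.2}$$

**Proof of Theorem 1(b).** Fix a solution $Q_1$ of (2.6) and its matrix $s$. Let $\mathbb E_2$ be the average over $y$. For $\theta$ near $1$ and $\lambda'$ near $\lambda$, put
$$Z'=\int e^{(w+y)\cdot\sigma-\frac12\sigma\cdot s\sigma+\lambda'(\sigma)}d\nu,\qquad W=\frac{Z'^{\,\theta}}{\mathbb E_2Z'^{\,\theta}} .$$
Let $\omega'$ be the corresponding normalized single-site measure, with mean $M'$. At $(\theta,\lambda')=(1,\lambda)$ we have $\mathbb E_2[W\omega']=\omega$.

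*Step 1: keeping the marginal fixed.* Fix a label, and let $\mathcal C$ be the space of continuous functions on $\mathbb B$ with zero $\nu$-mean. For $\lambda'\in\lambda+\mathcal C$, the density of $\mathbb E[W\omega']$ with respect to $\nu$ lies in $1+\mathcal C$. It is a $C^1$ function of $(\theta,\lambda')$, since the integrands and their derivatives are bounded by $Ce^{C(|w|+|y|)}$.

Its derivative in $\lambda'$ at $(1,\lambda)$ is $\mathrm{Id}-T$, where
$$Tf(\sigma)=\mathbb E\Big[\omega(f)\,\frac{d\omega}{d\nu}(\sigma)\Big].$$
The Markov operator $T$ preserves $\nu$, and its kernel with respect to $\nu$ is bounded below. It therefore strictly contracts oscillations, so $\mathrm{Id}-T$ is invertible on $\mathcal C$. The implicit function theorem gives a $C^1$ curve $\lambda'=\lambda^\theta$, with $\lambda^1=\lambda$, along which $\mathbb E[W\omega']=\nu$ for every label.

Along this curve define
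$$Q_1^\theta=\mathbb E[WM'M'^{\mathsf T}],\qquad Q_0^\theta=\mathbb E\big[\mathbb E_2(WM')\,\mathbb E_2(WM')^{\mathsf T}\big].$$
Both are $C^1$ in $\theta$. At $\theta=1$ they equal $Q_1$ and $Q$.

*Step 2: the 1RSB bound.* Fix $\theta<1$. Add to the configuration an index $\gamma\in\{1,\dots,n\}$ with uniform prior, and let $E_\gamma$ be independent centred Gaussians of variance $2\theta^{-2}\log n$. Apply Proposition 6 to
$$G(\sigma,\gamma)=\sum_i(w_i+y_i^\gamma)\cdot\sigma_i+E_\gamma,\qquad G'(\sigma,\gamma)=H(\sigma)+E_\gamma .$$
The $y_i^\gamma$ are independent copies of $y$. The reference measure $\mu'$ for $\sigma$ is the product of the measures $e^{\lambda^\theta-\frac12\sigma\cdot s\sigma}\nu$.

By symmetry, the averaged Gibbs measure is the product of some law $\eta_n$ and the uniform law. Product couplings show that $\Psi(G')\ge\Psi_{\eta_n}(H)+\mathbb E\log\frac1n\sum_\gamma e^{E_\gamma}$. Let $v_\gamma\propto e^{E_\gamma}$ be normalized weights, and put $Z_\gamma=\prod_iZ'(w_i,y_i^\gamma)$. Using equality in (4.1) for $G$, we obtain
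$$\Psi_{\eta_n}(H)\le\mathbb E\log\sum_\gamma v_\gamma Z_\gamma+\mathrm{KL}(\eta_n\|\mu')+\tfrac12\mathbb E\langle\Delta_{11}-\Delta_{12}\rangle. \tag{4.3}$$
Subscripts denote replicas, and $\Delta=N\big(\xi(R)-r\cdot R-\mathbf 1_{\gamma=\gamma'}\,s\cdot R\big)$.

Let $n\to\infty$ at fixed $N$. The ordered weights converge in law, in $\ell^1$, to the Poisson–Dirichlet law with parameter $\theta$ [27]. By Jensen's inequality, $\sum v_\gamma Z_\gamma$ and its inverse have moments bounded uniformly in the weights. Hence all averages in (4.3) converge, and the density of $\eta_n$ converges boundedly.

We use the invariance property of the limiting weights [27]. First, $\mathbb E\log\sum v_\gamma Z_\gamma=\theta^{-1}\mathbb E\log\mathbb E_2Z_1^\theta$. Second, given the $w_i$, reweighting by $Z_\gamma$ gives Poisson–Dirichlet weights again, with independent marks $y^\gamma$ whose law is tilted by $\prod_iW(w_i,y_i)$.

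It follows from Step 1 that $\eta_n\to\nu^N$ in total variation, so $\Psi_{\eta_n}(H)\to\Psi_{\nu^N}(H)$ by gluing. Two replicas share their index with probability $1-\theta$. As $N\to\infty$, their overlap tends to $Q_1^\theta$ on that event and to $Q_0^\theta$ otherwise. Lemma 7 now gives $\mathcal A^+(\nu)\le\mathcal A_{1RSB}(\theta)$, where
$$\begin{aligned}\mathcal A_{1RSB}(\theta)={}&\tfrac1\theta\mathbb E\log\mathbb E_2Z'^{\,\theta}-\nu(\lambda^\theta)-\mathrm{KL}(\nu\|\mu)+\tfrac12\xi_Q(D-Q)\\&-\tfrac\theta2\,\xi_Q(Q_0^\theta-Q)-\tfrac{1-\theta}2\big[\xi_Q(Q_1^\theta-Q)-s\cdot Q_1^\theta\big].\end{aligned}$$

*Step 3: the expansion.* At $\theta=1$ this expression equals $\mathcal A_{RS}$. The first line is stationary in $\lambda'$ by Step 1, and its explicit $\theta$-derivative at $\theta=1$ is $\mathbb E[Z\log Z]$. Also $\xi_Q(Q_0^\theta-Q)=O((1-\theta)^2)$. Therefore
$$\mathcal A_{1RSB}(\theta)=\mathcal A_{RS}-(1-\theta)K(Q_1)+o(1-\theta).$$
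If $K(Q_1)>0$, this is smaller than $\mathcal A_{RS}$ for $\theta$ close to $1$. ∎

## 5. Exactness of the replica-symmetric theory

In this section we prove Theorem 1(a). We first show that a small value of $\kappa$ makes a centred system almost annealed.

**Lemma 8.** *Let $H^\zeta$ have a covariance function $\zeta$ with no linear term. For each $N$, let $\rho_1,\dots,\rho_N$ be deterministic centred laws on $2\mathbb B$, and assume that $N^{-1}\sum_i\psi_{\rho_i}\to\psi_\rho$ pointwise. Put $\rho^N=\otimes_i\rho_i$, and let $T_N$ be sets with $\rho^N(T_N)\ge\frac12$. Then*
$$\liminf_N\frac1N\mathbb E\log\int_{T_N}e^{H^\zeta(x)-\frac N2\zeta(R(x,x))}d\rho^N\ge-2\sqrt{c\,\kappa(\zeta,\rho)},$$
*where $c=\max\{\zeta(B):B\succeq0,\ \operatorname{tr}B\le4\}$.*

*Proof.* Write $H^\zeta(x)=g\cdot\phi(x)$, and let $L(g)$ be the integral above taken over the whole space. It is the likelihood ratio of the observation $\phi(x)+g$, with $x\sim\rho^N$, against pure noise. We claim that
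$$\mathbb E[L\log L]\le N\kappa(\zeta,\rho)+o(N). \tag{5.1}$$

We use [23, Theorem 1.1], which reads as follows in our normalization. Let $X$ be a random matrix with $N$ bounded columns. Let $\tilde\zeta$ be a homogeneous covariance function, with feature map $\tilde\phi$. Observe $\sqrt t\,\tilde\phi(X)$ and $\sqrt s\,X$ in standard Gaussian noise, and let $NF_N(t,s)$ be the log-likelihood ratio of these observations against pure noise. Suppose that $\mathbb EF_N(0,\cdot)$ converges pointwise to a $C^1$ function $\tilde\psi$, and that $\mathbb E\sup|F_N-\mathbb EF_N|^2\to0$ on compact sets. Then
$$\lim_N\mathbb EF_N(1,0)=\sup_{B\succeq0}\inf_{s\succeq0}\big[\tilde\psi(s)-\tfrac12s\cdot B+\tfrac12\tilde\zeta(B)\big].$$

Take the columns $X_i=(1,x_i)$, and index the new coordinate by $0$. Make $\zeta$ homogeneous by multiplying its terms by powers of $B_{00}$. This leaves $\phi$ unchanged. Since the $\rho_i$ are centred, $\tilde\psi(s)=\frac12s_{00}+\psi_\rho(s_{xx})$.

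At fixed $(t,s)$, the variance of $F_N$ is $O(1/N)$ by the Gaussian Poincaré and Efron–Stein inequalities; indeed, changing one column of $X$ changes $NF_N$ by $O(1)$. By (2.3), $F_N$ is locally Lipschitz in $(\sqrt t,\sqrt s)$, with a constant bounded in $L^2$. A finite net then gives uniform concentration, so the theorem applies.

The infimum is $-\infty$ unless $B_{00}\le1$, and in that case $\tilde\zeta(B)\le\zeta(B_{xx})$. Restricting $s$ to the $xx$ block and using Lemma 4 proves (5.1).

Now let $L_T$ be the integral over $T_N$ divided by $\rho^N(T_N)$. Then $\mathbb EL_T=1$ and $L_T\le2L$, so
$$0\le h:=\mathbb E[L_T\log L_T]\le2\,\mathbb E[L\log L]+O(1).$$
The function $\log L_T$ is $\sqrt{cN}$-Lipschitz in $g$. Gaussian concentration and the entropy inequality give
$$\mathbb E[L_T\log L_T]-\mathbb E\log L_T\le\sqrt{2cNh}.$$
Hence $\mathbb E\log L_T\ge-\sqrt{2cNh}$, and (5.1) completes the proof. ∎

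**Proof of Theorem 1(a).** Assume $\kappa=0$. By (4.2), it is enough to prove $\mathcal A^-(\nu)\ge\mathcal A_{RS}$. Gaussian integration by parts gives $\mathbb E[w\cdot m]=r\cdot\mathbb E\chi$, so (2.5) can be written as
$$\mathcal A_{RS}=r\cdot\mathbb E\chi-\mathbb E\,\mathrm{KL}(\omega\|\mu)+\tfrac12\xi_Q(D-Q). \tag{5.2}$$

*Step 1: reduction to $\Lambda<1$.* Lemma 5 gives $\Lambda\le1$. For $t<1$, the covariance function $t\xi(R)+(1-t)\,r\cdot R$ has the same RS solution, with $\xi_Q$ replaced by $t\xi_Q$. It still has $\kappa=0$ by (3.3), and its replicon radius is $t\Lambda<1$. Both $\mathcal A^-$ and $\mathcal A_{RS}$ are continuous in $t$. We may therefore assume $\Lambda<1$.

*Step 2: a single-site martingale.* Let $A_0=0$ and $A_{j+1}=\Gamma(A_j)$. By Lemma 9 in Appendix B, $A_j$ increases to $Q$. Put $r_j=\nabla\xi(A_j)$ and $r_{-1}=0$. Write $w=\sum_{j\ge0}y_j$, with independent $y_j\sim\mathcal N(0,r_j-r_{j-1})$.

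Set $u_0=0$, and for $j\ge1$ set
$$\omega^{(j)}=\mathbb E[\omega\mid a,y_0,\dots,y_{j-1}],\qquad u_j=\mathbb E[m(w)\mid a,y_0,\dots,y_{j-1}].$$
Then $u_j$ is the mean of $\omega^{(j)}$, and $\mathbb E\,u_ju_j^{\mathsf T}=A_j$. Fix $n\ge1$.

*Step 3: revealing the Hamiltonian.* For $j\le n$ we construct subspaces $V_j\subset\mathbb R^N$, matrices $U_j$ with rows in $V_j$, and independent standard Gaussian $k\times N$ matrices $z_j$. They are adapted to a filtration $\mathcal F_j$. Write $\hat A_j=R(U_j,U_j)$. We also construct polynomials $H_j$ which, given $\mathcal F_j$, are centred Gaussian with covariance function $\xi_{\hat A_j}$.

From now on $y_j$ also denotes the matrix $(r_j-r_{j-1})^{1/2}z_j$, and $u_j$ is computed from these matrices column by column.

Start with $V_0=\{0\}$, $U_0=0$ and
$$H(X)=Y_0\cdot X+H_0(X),\qquad Y_0=r_0^{1/2}z_0,$$
and let $\mathcal F_0$ be generated by $z_0$. Given stage $j$, obtain $X_{j+1}$ by projecting the rows of $u_{j+1}-u_j$ onto $V_j^\perp$. This matrix is $\mathcal F_j$-measurable. Set $U_{j+1}=U_j+X_{j+1}$, and let $V_{j+1}$ be spanned by $V_j$ and the rows of $X_{j+1}$.

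Consider the process $X\mapsto H_j(X_{j+1}+X)$ on matrices with rows in $V_{j+1}^\perp$. Put $B=R(X_{j+1},X_{j+1})=\hat A_{j+1}-\hat A_j$. Given $\mathcal F_j$, the covariance of this process, divided by $N$, is
$$\xi_{\hat A_j}(B+R)=\xi_{\hat A_j}(B)+\big(\nabla\xi(\hat A_{j+1})-\nabla\xi(\hat A_j)\big)\cdot R+\xi_{\hat A_{j+1}}(R),\qquad R=R(X,X').$$
Each of the three terms is a covariance. After enlarging the probability space, we can therefore write, for such $X$,
$$H_j(X_{j+1}+X)=e_{j+1}+Y_{j+1}\cdot X+H_{j+1}(X),$$
$$Y_{j+1}=\big(\nabla\xi(\hat A_{j+1})-\nabla\xi(\hat A_j)\big)^{1/2}z_{j+1}.$$
Given $\mathcal F_j$, the objects $e_{j+1},z_{j+1},H_{j+1}$ are independent and Gaussian. The scalar $e_{j+1}$ has variance $O(N)$, and $H_{j+1}$ is defined on all of $\mathbb R^{k\times N}$. Let $\mathcal F_{j+1}$ be generated by $\mathcal F_j$, $e_{j+1}$ and $z_{j+1}$. This completes the induction.

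Summing the identities gives, for every $X$ with rows in $V_n^\perp$,
$$H(U_n+X)=\sum_{j=1}^ne_j+\sum_{j=0}^nY_j\cdot(U_n+X-U_j)+H_n(X). \tag{5.3}$$

The projections have a negligible effect. For $j\ge1$, the space $V_j$ is $\mathcal F_{j-1}$-measurable and has dimension at most $kj$. Given $\mathcal F_{j-1}$, the columns of $u_{j+1}-u_j$ are independent, centred and bounded by $2$. The discarded part therefore has mean squared norm at most $4kj$. Consequently, in probability,
$$|U_j-u_j|=O(1),\qquad\hat A_j\to A_j,\qquad|Y_j-y_j|=o(\sqrt N). \tag{5.4}$$

*Step 4: typical configurations.* Given $\mathcal F_n$, draw $\sigma$ from $\otimes_i\omega_i^{(n)}$. Put $x=\sigma-u_n$, and obtain $X$ by projecting the rows of $x$ onto $V_n^\perp$. The preceding argument gives $|x-X|=O(1)$ in probability.

At a single site, $u_j$ is independent of $y_j$, and $\sigma$ is independent of $y_n$. Hence
$$\mathbb E\sum_{j=0}^ny_j\cdot(\sigma-u_j)=\mathbb E\big[(y_0+\dots+y_{n-1})\cdot m(w)\big]=r_{n-1}\cdot\mathbb E\chi .$$
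Also $\mathbb E\,\mathrm{KL}(\omega^{(n)}\|\mu)\le\mathbb E\,\mathrm{KL}(\omega\|\mu)$ by convexity. By (5.4) and the law of large numbers, there is a sequence $\delta_N\to0$ such that, with probability tending to one,
$$\sigma\in\mathcal S_N(\nu,\varepsilon),\qquad|x-X|\le\delta_N\sqrt N,\qquad|R(x,x)-(D-A_n)|\le\delta_N,$$
$$\frac1N\sum_{j=0}^nY_j\cdot(U_n+X-U_j)\ge r_{n-1}\cdot\mathbb E\chi-\delta_N,$$
$$\frac1N\sum_i\log\frac{d\omega_i^{(n)}}{d\mu_{a_i}}(\sigma_i)\le\mathbb E\,\mathrm{KL}(\omega\|\mu)+\delta_N .$$
Let $T_N$ be the $\mathcal F_n$-measurable set of $x$ satisfying these conditions. Let $\rho_i$ be the centred version of $\omega^{(n)}_i$. Then $\rho^N(T_N)\ge\frac12$ with probability tending to one.

*Step 5: the lower bound.* By (2.3) and (5.4), the differences $H(\sigma)-H(U_n+X)$ and $H_n(X)-H_n(x)$ are $o(N)$ in probability, uniformly on $T_N$. Restrict the partition function to $T_N$, change the measure to $\rho^N$, and use (5.3). With an error that is $o(1)$ in probability,
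$$\begin{aligned}\frac1N\log\int_{\mathcal S_N}e^Hd\mu^N\ge{}&r_{n-1}\cdot\mathbb E\chi-\mathbb E\,\mathrm{KL}(\omega\|\mu)+\tfrac12\xi_{A_n}(D-A_n)\\&+\frac1N\log\int_{T_N}e^{H_n(x)-\frac N2\xi_{A_n}(R(x,x))}d\rho^N-o(1).\end{aligned}$$

Condition on $\mathcal F_n$. The last logarithm concentrates, and replacing the covariance $\xi_{\hat A_n}$ by $\xi_{A_n}$ changes its mean by $o(N)$. Let $\bar\omega^{(n)}$ be the centred version of $\omega^{(n)}$. The functions $\psi_{\rho_i}$ are uniformly Lipschitz, so the law of large numbers gives $N^{-1}\sum_i\psi_{\rho_i}\to\psi_{\bar\omega^{(n)}}$ locally uniformly, in probability. Lemma 8 thus applies along almost surely convergent subsequences.

The left-hand side concentrates as well. We obtain
$$\mathcal A^-(\nu)\ge r_{n-1}\cdot\mathbb E\chi-\mathbb E\,\mathrm{KL}(\omega\|\mu)+\tfrac12\xi_{A_n}(D-A_n)-C\sqrt{\kappa(\xi_{A_n},\bar\omega^{(n)})},$$
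with $C$ independent of $n$.

Finally let $n\to\infty$. We have $A_n\to Q$ and $r_{n-1}\to r$. By martingale convergence, $\omega^{(n)}\to\omega$ weakly, almost surely. Lemma 4 then gives $\kappa(\xi_{A_n},\bar\omega^{(n)})\to\kappa=0$. The right-hand side tends to (5.2). ∎

## 6. The boundary of the replica-symmetric phase

**Proof of Theorem 2.** By Theorem 1, a solution is exact if and only if $\kappa=0$. Part (a) follows from Lemmas 5(i) and 9. Part (b) follows from the continuity of $\kappa$ and Lemma 5.

For (c), apply Proposition 6 with $G=H$ on $\mathcal S_N(\nu,\varepsilon)$. Let $G'$ have another covariance function $\xi'$, with pressure $\mathcal A_N'$. By Lemma 7, as $N\to\infty$ and then $\varepsilon\to0$,
$$\mathcal A'_N\le\mathcal A_N+\tfrac12(\xi'-\xi)(D)-\tfrac12\mathbb E\langle(\xi'-\xi)(R)\rangle+o(1),\qquad R=R(\sigma^1,\sigma^2). \tag{6.1}$$

First take $\xi'(R)=r\cdot R$. The pair $(\lambda,Q)$ is an RS solution for $\xi'$, and it is exact because $\xi'_Q=0$. Then (6.1) becomes
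$$\mathcal A_{RS}\le\mathcal A_N+\tfrac12\mathbb E\langle\xi_Q(R-Q)\rangle+o(1).$$
Together with (4.2), this shows that concentration implies exactness.

For the converse, take $\xi'(R)=\xi(R)+\delta(|R|^2-2Q\cdot R)$. This is a covariance function for $0<\delta\le c/2$, and it has the same RS solution. By Lemma 5(ii), that solution is still exact for small $\delta$. Its pressure is $\mathcal A_{RS}+\frac\delta2|D-Q|^2$. Hence (6.1) gives $\delta\,\mathbb E\langle|R-Q|^2\rangle\le o(1)$. ∎

**Proof of Corollary 3.** We first show that RS solutions exist. Given $(\lambda,Q)$ with $\operatorname{tr}Q\le1$, put
$$\tilde\lambda_a(\sigma)=-\log\mathbb E\,\frac{e^{w\cdot\sigma}}{\int e^{w\cdot\tau+\lambda_a(\tau)}\nu_a(d\tau)},\qquad\tilde Q=\mathbb E\,mm^{\mathsf T}.$$
Up to a constant factor, the fraction lies between $e^{-2|w|}$ and $e^{2|w|}$. So $\tilde\lambda$ is Lipschitz, with a constant independent of $(\lambda,Q)$. Schauder's theorem, applied modulo additive constants, gives a fixed point. There the density in (2.4) is constant, and hence equal to one. The same bound shows that the solutions form a compact set modulo constants, so the minimum in $\mathcal A_{RS}^{\rm tot}$ is attained.

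The function $\mathcal A^+$ is upper semicontinuous on a compact space, so $\mathcal U+\mathcal A^+$ has a maximizer $\nu^*$. A finite covering and Gaussian concentration give, for every $\nu$,
$$\mathcal U(\nu)+\mathcal A^-(\nu)\le\liminf_N\mathcal A_N^{\rm tot}\le\limsup_N\mathcal A_N^{\rm tot}\le\mathcal U(\nu^*)+\mathcal A^+(\nu^*)\le\mathcal A_{RS}^{\rm tot}.$$
The last inequality is (4.2). Theorem 1(a) now gives the "if" part.

Conversely, suppose $\mathcal A_N^{\rm tot}\to\mathcal A^{\rm tot}_{RS}$. Then a minimizing RS solution at $\nu^*$ satisfies $\mathcal A^+(\nu^*)=\mathcal A_{RS}=\mathcal A_{RS}^{\rm tot}-\mathcal U(\nu^*)$. By Theorem 1(b), it has $K\le0$ at all solutions of (2.6). ∎

## 7. Discussion

For Gaussian couplings and bounded neurons, a finite-dimensional computation decides whether an RS solution is exact. It involves only the single-site measure of that solution. If one extra peak of vanishing weight does not lower the pressure, no deeper hierarchy does. Theorem 2 also justifies the choice of $\theta\to1$ over $\theta\to0$, made in [1] on physical grounds: the $\theta=0$ equation has only the trivial solution as long as $\Lambda<1$.

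All solutions of (2.6) must be inspected. The numerical study in [1] found $\tilde q_1$ indistinguishable from $\bar q$ in the Ising models, which reduces the test to the AT condition. This cannot hold for all solutions in general. For the Ising $P$-spin model with $P\ge3$, the paramagnetic solution has $\Lambda=0$ at every temperature but fails at low temperature [5]. Appendix A shows that the two tests can differ for a pairwise layered network too.

Three extensions are not covered here. The Gaussian hidden units that represent the Hopfield model are unbounded. For dense Hebbian networks, our results concern the model in which the cross-talk of the non-condensed patterns is replaced by Gaussian couplings. Finally, [1] suggests testing each level of symmetry breaking against the next, and we have settled only the replica-symmetric level.

## Appendix A. Application to a restricted Boltzmann machine

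Take two layers of equal size and $\xi(R)=\beta^2R_{11}R_{22}$. Under $\nu=\mu$, let each neuron be a Bernoulli variable of mean $f\in(0,1)$, minus $f$. Put $v=f(1-f)$. Then $(\lambda,Q)=(0,0)$ is an RS solution, with $\Lambda=\beta^2v^2/2$.

Here $\psi(s)=\frac12\psi_1(s_{11})+\frac12\psi_1(s_{22})$, where $\psi_1$ refers to one neuron. Expanding $\mathbb E[Z\log Z]$ gives
$$\psi_1(\epsilon)=\tfrac14v^2\epsilon^2+\tfrac1{12}v^2(1-6v)\epsilon^3+O(\epsilon^4).$$
On the AT line, the last bracket of (3.3) at $s=\epsilon\,\mathrm{Id}$ is
$$\psi_1-\epsilon\psi_1'+\tfrac12\beta^2(\psi_1')^2=\tfrac1{12}v^2(1-6v)\epsilon^3+O(\epsilon^4).$$
If $f(1-f)<\frac16$, then $\kappa>0$ on the AT line. By continuity, this RS solution already fails at some temperatures with $\Lambda<1$. The same sparsity threshold is familiar from low-rank matrix estimation [28].

## Appendix B. Expanding around $\theta=0$

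**Lemma 9.** *The map $\Gamma$ is non-decreasing on $0\preceq A\preceq Q$, and*
$$0\preceq Q-\Gamma(A)\preceq\mathcal L(Q-A).$$
*If $\Lambda<1$, then $Q$ is its only fixed point, and the iterates $\Gamma^j(0)$ increase to $Q$.*

*Proof.* Monotonicity and $\Gamma(A)\preceq Q$ follow from the monotonicity of $\nabla\xi$ and the conditional Jensen inequality.

The matrix $Q-\Gamma(A)$ is the mean conditional covariance of $m(w)$ given $(a,w')$, and $\nabla m=\chi$. As in the scalar case [4], the Gaussian Poincaré inequality gives
$$Q-\Gamma(A)\preceq\mathbb E\big[\chi\,(\nabla\xi(Q)-\nabla\xi(A))\,\chi\big].$$
Positivity of the third derivatives of $\xi$ gives $\nabla\xi(Q)-\nabla\xi(A)\preceq\nabla^2\xi(Q)[Q-A]$. This proves the inequality.

Since $\mathcal L$ preserves the order, $Q-\Gamma^j(A)\preceq\mathcal L^j(Q-A)$. The right-hand side tends to zero when $\Lambda<1$. ∎

## Appendix C. The comparison inequality

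We prove Proposition 6, starting with a finite configuration space $\Omega$. Let $\langle\cdot\rangle$ be proportional to $e^{g\cdot u(\sigma)}\mu'(\sigma)$, with $g\in\mathbb R^d$ and $\mu'>0$. Variances and covariances refer to this measure. We write $\bar f=f-\langle f\rangle$ and $\partial_i=\partial/\partial g_i$.

**Lemma 10.** *If $f(\sigma,g)$ is polynomial in $g$, then*
$$\min_{b\in\mathbb R^\Omega}\mathbb E\,\mathrm{Var}(f-b)\le\sum_i\mathbb E\,\mathrm{Var}(\partial_if).$$

*Proof.* We follow the $L^2$ method of [25]. Consider the Hilbert space of maps from $\mathbb R^d$ to $\mathbb R^\Omega/\mathbb R\mathbf 1$, with scalar product $(f,h)=\mathbb E\,\mathrm{Cov}(f,h)$. Integration by parts gives
$$\partial_i^*f=-\partial_if+g_if-\bar u_i\bar f,$$
$$[\partial_j,\partial_i^*]f=\delta_{ij}f+\mathrm{Cov}(u_i,u_j)\bar f+\bar u_i\,\mathrm{Cov}(u_j,f).$$
Let $\mathcal D=\sum_i\partial_i^*\partial_i$. For smooth compactly supported $\varphi$, put $\Theta(\sigma,\tau)=\sum_i\bar u_i(\sigma)\,\overline{\partial_i\varphi}(\tau)$. Commuting the operators gives
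$$\|\mathcal D\varphi\|^2=\sum_{i,j}\|\partial_i\partial_j\varphi\|^2+\|\nabla\varphi\|^2+\tfrac12\mathbb E\big\langle(\Theta(\sigma^1,\sigma^2)+\Theta(\sigma^2,\sigma^1))^2\big\rangle\ge\|\nabla\varphi\|^2 .$$
Hence $(f,\mathcal D\varphi)=(\nabla f,\nabla\varphi)\le\|\nabla f\|\,\|\mathcal D\varphi\|$. The projection of $f$ on the closure of the range of $\mathcal D$ therefore has norm at most $\|\nabla f\|$.

It remains to show that any $h$ orthogonal to this range is constant in $g$. By elliptic regularity, $h$ is smooth and $\mathcal Dh=0$. For a scalar cutoff $\vartheta(g)$, this gives $\|\nabla(\vartheta h)\|=\||\nabla\vartheta|\,h\|$. Letting $\vartheta\uparrow1$ with $\sup|\nabla\vartheta|\to0$ shows that $\nabla h=0$. ∎

*Proof of Proposition 6.* We first show that $\Psi_\eta$ is concave in the covariance, for every law $\eta$.

Let $\Omega$ be finite and $\eta>0$. Then
$$\Psi_\eta(G)=\min_{\ell\in\mathbb R^\Omega}\Big[\mathbb E\log\sum_\sigma\eta(\sigma)e^{G(\sigma)+\ell(\sigma)}-\eta(\ell)\Big].$$
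Indeed, the bracket is coercive modulo constants. At its minimizer the averaged Gibbs measure is $\eta$, so equality holds in (4.1).

Suppose the covariance of $G$ is positive definite. Every line of covariances through it is then represented locally by $u(\sigma)\cdot(\mathrm{Id}+tS)^{1/2}g$, with $S$ symmetric. Insert this process in the bracket, together with $\ell-tb/2$, where $\ell$ is the minimizer at $t=0$. We obtain a smooth function of $t$ that lies above $\Psi_\eta$ and touches it at $t=0$.

Put $f=u\cdot Sg$. By Gaussian integration by parts, the second derivative of that function at $t=0$ is
$$\tfrac14\mathbb E\,\mathrm{Var}(f-b)-\tfrac14\mathbb E\langle u\cdot S^2g\rangle=\tfrac14\Big[\mathbb E\,\mathrm{Var}(f-b)-\sum_i\mathbb E\,\mathrm{Var}(\partial_if)\Big].$$
By Lemma 10, this is non-positive for a suitable $b$. A continuous function with such an upper support at every point is concave. Degenerate covariances follow by continuity. General $\Omega$ follows by gluing, after approximating the bounded feature maps uniformly by maps with finitely many values.

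Now let $\eta$ be as in the proposition, and put $G_t=\sqrt{1-t}\,G+\sqrt t\,G'$ with $G$ and $G'$ independent. By (4.1), the concave function $\Psi_\eta(G_t)-\mathrm{KL}(\eta\|\mu')$ lies below $\mathbb E\log\int e^{G_t}d\mu'$, and the two agree at $t=0$. Its increment over $[0,1]$ is therefore at most the right derivative of the latter function at $t=0$. Gaussian integration by parts shows that this derivative is $\frac12\mathbb E\langle\Delta(\sigma^1,\sigma^1)-\Delta(\sigma^1,\sigma^2)\rangle$. ∎
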